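\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cp}{\mathcal{CP}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\vc}[1]{\mathbf{#1}}
\DeclareMathOperator{\cpr}{cpr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\trace}{trace}

\title{On the number of minimal CP factorizations\\ in the interior of the completely positive cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Shaked-Monderer asked whether a matrix in the interior of the completely positive cone $\cp_n$, $n\ge2$, can have a unique minimal CP factorization, or finitely many. We show that this happens if and only if $n\ge5$. More generally, from any nonsingular $A\in\cp_n$ we construct a matrix in the interior of $\cp_{n+4}$ whose minimal CP factorizations correspond one-to-one to those of $A$. We then show that the largest finite number of minimal CP factorizations in order $n$ is $2^{\Theta(n^3)}$, and that for some $c>0$ and all $n\ge5$, every positive integer up to $2^{cn^3}$ occurs in the interior of $\cp_n$. Finally, the spaces of minimal CP factorizations of interior matrices are, up to homeomorphism, exactly the nonempty finite simplicial complexes.
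\end{abstract}

\section{Introduction}

A \emph{CP factorization} of a symmetric matrix $A$ is an equality $A=BB^T$ in which $B$ is entrywise nonnegative. The $n\times n$ matrices that have one are called \emph{completely positive}, and they form a closed convex cone $\cp_n$. A CP factorization is \emph{minimal} if $B$ has as few columns as possible, and this number of columns is the \emph{cp-rank} $\cpr A$. The subject of this paper is how many minimal CP factorizations a matrix can have, and whether lying in the interior of $\cp_n$ restricts the answer.

Many nonconvex quadratic problems can be written as linear problems over $\cp_n$, and their solutions are then read from the columns of a factor $B$; see \cite{Burer,Duer}. When $B$ holds the parameters of a model, uniqueness of the minimal factorization says that $A$ determines these parameters. The basic theory of the cone is presented in \cite{BS}.

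Minimal CP factorizations were counted for matrices whose graph is a cycle in \cite{ZL}, for acyclic and unicyclic graphs in \cite{DD}, and for some positive matrices on the boundary of $\cp_5$ in \cite{SBJS}. The finite values found there are $1$ and $2$. Shaked-Monderer \cite{S} characterized uniqueness for all matrices with a triangle free graph. The matrices with finitely many minimal factorizations in these results lie on the boundary of the cone, where a supporting hyperplane restricts the columns of every factor. In the interior there is no such hyperplane, and for $n\ge2$ the number of all CP factorizations is infinite \cite[Corollary 3.2]{S}. This led her to ask whether an interior matrix can have a unique \emph{minimal} CP factorization, or finitely many \cite[Question 3.1]{S}.

Three other works are close to this question. Bomze, Dickinson and Still \cite{BDS} showed that some interior matrices have no minimal factor with a positive column, which is a necessary condition for finiteness. Krone and Kubjas \cite{KK} used rigidity theory to study local uniqueness of nonnegative and CP factorizations whose size equals the rank. They pass from local to global uniqueness by appending rows to a factor, which in our setting gives a singular matrix. Pfeffer and Samper \cite{PS} studied the interior matrices of $\cp_5$ on the border between cp-ranks $5$ and $6$. They suggest that the minimal factorization should be unique there, and their numerical experiments point to factors with ten or eleven zeros.

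Our main result, Theorem \ref{thm:main}, moves the minimal CP factorizations of an arbitrary nonsingular $A\in\cp_n$ into the interior. It gives an explicit matrix in the interior of $\cp_{n+4}$ whose minimal factors are those of $A$, rescaled and bordered by four rows and four columns. Taking $A=I$ answers the question of \cite{S} positively in every order $n\ge5$, and for $2\le n\le4$ the answer is negative.

We then find which sets of minimal factorizations are possible. For $n\ge5$, every positive integer up to $2^{(n/200)^3}$ is the number of minimal CP factorizations of a matrix in the interior of $\cp_n$, and no finite number above $2^{n^3+n^2}$ occurs anywhere in the cone (Theorem \ref{thm:count}). As a topological space, the set of minimal CP factorizations of an interior matrix can be any nonempty finite simplicial complex (Theorem \ref{thm:top}). This last result is an analogue of Shitov's universality theorem for nonsymmetric nonnegative factorizations \cite{Shitov}, which is stated for the finer relation of rational equivalence.

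Section \ref{sec:not} fixes the notation. Section \ref{sec:init} contains restrictions on the number of minimal CP factorizations and a reduction to nonsingular matrices. The main theorem is proved in Section \ref{sec:main}. The possible numbers are treated in Section \ref{sec:count}, and the possible spaces in Section \ref{sec:top}.

\section{Notation and terminology}\label{sec:not}

We write $\vc e_i$ for the standard basis vectors, $\vc e$ for the all ones vector, and $\supp\vc x$ for the support of $\vc x$. Inequalities between vectors or matrices are entrywise.

Completely positive matrices are assumed to be nonzero. As in \cite{S}, the columns of a CP factorization are nonzero and pairwise linearly independent, and their order is disregarded. The first two conditions hold automatically when there are $\cpr A$ columns. For $A\in\cp_n$ with $\cpr A=r$, the \emph{space of minimal CP factorizations} is
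\[
\M(A)=\{B\in\R^{n\times r}\mid B\ge0,\ BB^T=A\}\,/\,\text{column permutations},
\]
with the quotient topology. It is compact and Hausdorff. Hence a continuous bijection from a compact space onto $\M(A)$ is a homeomorphism, a fact we use without further mention. The sign $\cong$ means ``is homeomorphic to''. Each column of a nonnegative factor of a direct sum is supported in one summand, so $\M(A\oplus I)\cong\M(A)$.

We have $\rank A\le\cpr A\le n(n+1)/2$, and $\cpr A\le n$ if $n\le4$. The cp-rank is lower semicontinuous. For these facts see \cite{BS}.

A symmetric matrix $N$ is \emph{copositive} if $\vc z^TN\vc z\ge0$ for all $\vc z\ge\vc0$. A nonzero $\vc z\ge\vc0$ with $\vc z^TN\vc z=0$ is a \emph{zero} of $N$. The first and second order conditions for a minimum show that for every zero $\vc z$,
\begin{equation}\label{eq:zero}
N\vc z\ge\vc0,\qquad (N\vc z)_i=0\ \text{ for } i\in\supp\vc z,\qquad N[\supp\vc z]\ \text{ is positive semidefinite},
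\end{equation}
where $N[\cdot]$ denotes a principal submatrix. By duality, $A\in\cp_n$ is an interior point if and only if the only copositive $N$ with $\trace(NA)=0$ is $N=0$.

The graph of a symmetric matrix has an edge for each nonzero entry above the diagonal. The \emph{comparison matrix} of a nonnegative matrix is obtained by negating its off-diagonal entries. The \emph{incidence matrix} $F$ of a graph has one column $\vc f_e=\vc e_i+\vc e_j$ for each edge $e=\{i,j\}$. It has full row rank if the graph is connected and not bipartite.

\section{Initial results on minimal CP factorizations}\label{sec:init}

We begin with two restrictions. The first is essentially contained in \cite{BDS}.

\begin{observation}\label{ob:generic}
Let $n\ge2$, and let $A$ be in the interior of $\cp_n$. If the cp-rank is constant near $A$, then $\M(A)$ is infinite. In particular, $\M(A)$ is infinite whenever $n\le4$, and for every $n$ the interior matrices with finite $\M(A)$ form a nowhere dense set.
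\end{observation}

\begin{proof}
Let $W=I+\varepsilon\vc e\vc e^T$. For small $\varepsilon>0$ we have $W^{-1}AW^{-1}=BB^T$, where $B\ge0$ has $\cpr A\ge n$ nonzero columns. Then $WB$ is a positive minimal factor of $A$, and so is $WBQ$ for every orthogonal $Q$ close to $I$.

If $n\le4$, the cp-rank equals $n$ throughout the interior. In general, any nonempty open subset of the interior contains a matrix whose cp-rank is maximal in that subset. By lower semicontinuity the cp-rank is constant near this matrix.
\end{proof}

\begin{observation}\label{ob:upper}
If $A\in\cp_n$ and $\M(A)$ is finite, then $|\M(A)|\le4^{n\cpr A}\le2^{n^3+n^2}$.
\end{observation}

\begin{proof}
Let $r=\cpr A$, and fix $s$ of the $nr$ positions of $B$. The minimal factors that are positive in exactly these positions are isolated points of the subset of $\R^s$ defined by $BB^T=A$. By Milnor's theorem \cite{Milnor}, a subset of $\R^s$ defined by quadratic equations has at most $2\cdot3^{s-1}$ connected components. Thus there are at most $\sum_s\binom{nr}{s}3^s=4^{nr}$ minimal factors.
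\end{proof}

By \cite[Theorem 4.1]{S}, a completely positive matrix of order at least $2$ whose graph is connected and triangle free has a unique CP factorization if and only if its comparison matrix is singular. We need the following case.

\begin{lemma}[\cite{S}]\label{lem:F}
Let $F$ be the incidence matrix of a triangle free graph without isolated vertices, and let $FF^T=CC^T$ with $C\ge0$. Then each nonzero column of $C$ has the form $\lambda\vc f_e$, and for each edge $e$ the squares of the corresponding multipliers $\lambda$ add up to $1$.
\end{lemma}

\begin{proof}
The comparison matrix of $FF^T$ is the Laplacian of the graph, which is singular on every component. Delete the zero columns of $C$, merge parallel columns, and apply the quoted theorem to each component.
\end{proof}

This allows us to replace any completely positive matrix by a nonsingular one.

\begin{lemma}\label{lem:nonsing}
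If $A\in\cp_n$ has nullity $k\ge1$, then there is a nonsingular completely positive $A'$ of order $n+2\lceil\sqrt k\,\rceil+5$ with $\M(A')\cong\M(A)$.
\end{lemma}

\begin{proof}
Let $a=\lceil\sqrt k\,\rceil+2$, and subdivide one edge of $K_{a,a}$. The resulting graph is connected, triangle free and not bipartite. It has $2a+1$ vertices and $a^2+1\ge(2a+1)+k$ edges. Its incidence matrix $F$ therefore has $k$ columns whose removal leaves a matrix of full row rank. Choose $k$ standard basis vectors of $\R^n$ that span a complement of the column space of $A$. Let $Z$ be the matrix with columns $\vc z_e$, indexed by the edges, that has these vectors in the $k$ chosen columns and is zero elsewhere. For a CP factorization $A=BB^T$ put
\[
B'=\begin{bmatrix}B&Z\\0&F\end{bmatrix},\qquad A'=B'B'^T.
\]
Then $A'$ does not depend on $B$, and it is nonsingular because $B'$ has full row rank. It suffices to show that every CP factorization of $A'$ has this form.

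By Lemma \ref{lem:F}, each column of such a factorization is either $(\vc x;\vc0)$ or $\lambda(\vc x;\vc f_e)$ with $\lambda>0$. Write $\sum^{e}$ for a sum over the columns of the second kind that belong to $e$. Then $\sum^e\lambda^2=1$. Let $Y$ have columns $\vc y_e=\sum^e\lambda^2\vc x$. The off-diagonal block of $A'$ gives $YF^T=ZF^T$. So a row of $Y$ is a nonnegative weighting of the edges with the same vertex sums as the corresponding row of $Z$. The latter has at most one nonzero entry, which forces $Y=Z$.

It follows that every $\vc x$ belonging to $e$ is a multiple of $\vc z_e$. The upper left block now gives
\[
A=\sum_{\text{first kind}}\vc x\vc x^T+\sum_e\ \sum\nolimits^e\lambda^2(\vc x-\vc z_e)(\vc x-\vc z_e)^T .
\]
Each $\vc x-\vc z_e$ is thus a multiple of $\vc z_e$ lying in the column space of $A$, and so is zero. Hence $(\vc z_e;\vc f_e)$ is the only column belonging to $e$, and the columns of the first kind form a CP factorization of $A$.
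\end{proof}

\section{Matrices in the interior of $\cp_n$}\label{sec:main}

Let $A\in\cp_n$ be nonsingular, $n\ge1$, and let $\vc c=A\vc e/(\vc e^TA\vc e)$. This vector is positive, and its entries add up to $1$. For $\delta>0$ and a CP factorization $A=BB^T$ define
\begin{equation}\label{eq:hat}
\widehat B=\begin{bmatrix}
\delta^{-1}B&\vc0&3\delta^2\vc c&\vc0&\delta^3\vc c\\
\delta^{-1}\vc e^TB&1&0&\delta&0\\
\vc0^T&0&1&\delta&\delta^{-1}\\
\vc0^T&10\delta^2&0&0&\delta^{-1}\\
\vc0^T&\delta&\delta&1&0
\end{bmatrix},\qquad \widehat A=\widehat B\widehat B^T .
\end{equation}
The matrix $\widehat A$ depends only on $A$ and $\delta$.

\begin{theorem}\label{thm:main}
Let $A\in\cp_n$ be nonsingular. For all sufficiently small $\delta>0$:
\begin{enumerate}
\item[{\rm(a)}] $\widehat A$ lies in the interior of $\cp_{n+4}$.
\item[{\rm(b)}] $\cpr\widehat A=\cpr A+4$, and the minimal CP factorizations of $\widehat A$ are exactly the factorizations $\widehat B\widehat B^T$ for which $A=BB^T$ is minimal. In particular, $\M(\widehat A)\cong\M(A)$.
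\end{enumerate}
\end{theorem}

\begin{remark}
Because of (a), part (b) cannot be proved by means of a copositive matrix orthogonal to $\widehat A$. We count columns instead. The large entries of $\widehat A$ use up $\cpr A+1$ columns of any factor. After rescaling, the three remaining columns satisfy, up to a small error, a system of inequalities that has only one solution. We then bound the error by a small multiple of the distance from that solution, which forces the distance to be zero.
\end{remark}

The next lemma describes this system.

\begin{lemma}\label{lem:model}
Let $\theta\ge0$ be sufficiently small, and let $s_i,p_i,t_i$, $i=1,2,3$, be nonnegative numbers such that
\begin{gather}
s_2s_3\le10,\quad p_1p_3\le3,\quad s_1s_2\le10,\quad p_1p_2\le4,\quad t_1t_2\le1,\label{eq:m1}\\
s_1^2\le1+\theta,\quad p_2^2\le1+\theta,\quad t_3^2\le1+\theta,\label{eq:m2}\\
s_1s_2+p_1p_2-t_1t_2\ge12-\theta,\quad s_1s_3+t_1t_3\ge2-\theta,\quad p_2p_3+t_2t_3\ge2-\theta.\label{eq:m3}
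\end{gather}
Then, with an absolute implied constant,
\begin{equation}\label{eq:sol}
(s_1,s_2,s_3;\ p_1,p_2,p_3;\ t_1,t_2,t_3)=(1,10,1;\ 3,1,1;\ 1,1,1)+O(\theta).
\end{equation}
\end{lemma}

\begin{proof}
Put $\alpha=10-s_1s_2\ge0$ and $\beta=1-t_1t_2\in[0,1]$. Then
\[
4\ge p_1p_2\ge3+\alpha-\beta-\theta,
\]
so $\alpha\le2+\theta$ and $2\le3+\alpha-\beta\le4+\theta$. Consider the identities
\begin{equation}\label{eq:id}
s_1s_3=s_1^2\cdot\frac{s_2s_3}{10}\cdot\frac{10}{s_1s_2},\qquad
p_2p_3=p_2^2\cdot\frac{p_1p_3}{3}\cdot\frac{3}{p_1p_2}.
\end{equation}
They give
\begin{align*}
s_1s_3&\le1+\frac{\alpha}{10-\alpha}+O(\theta)\le1+\frac\alpha8+O(\theta),\\
p_2p_3&\le1-\frac{\alpha-\beta}{3+\alpha-\beta}+O(\theta)\le1-\frac\alpha4+\frac\beta2+O(\theta).
\end{align*}
By \eqref{eq:m3},
\begin{equation}\label{eq:tt}
t_1t_3\ge1-\frac\alpha8-O(\theta),\qquad t_2t_3\ge1+\frac\alpha4-\frac\beta2-O(\theta).
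\end{equation}
Both right sides are positive, and $1+\alpha/4-\beta/2\le3/2+O(\theta)$. Multiplying, we get
\[
(1-\beta)(1+\theta)\ge t_1t_2t_3^2\ge1+\frac\alpha4-\frac\beta2-\frac32\cdot\frac\alpha8-O(\theta).
\]
Hence $\alpha/16+\beta/2=O(\theta)$.

By \eqref{eq:tt}, $t_1t_3$ and $t_2t_3$ are now at least $1-O(\theta)$, and their product is at most $1+\theta$. So $t_1t_3$, $t_2t_3$ and $t_1t_2$ all equal $1+O(\theta)$, and the same holds for $t_1,t_2,t_3$. By \eqref{eq:m3}, both products in \eqref{eq:id} are at least $1-O(\theta)$. Each of the six factors on the right sides of \eqref{eq:id} is at most $1+O(\theta)$, so each equals $1+O(\theta)$. This yields the stated values of the $s_i$ and $p_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Throughout, implied constants and the required smallness of $\delta$ depend only on $A$. Write a vector of $\R^{n+4}$ as $(\vc x;y,u,v,w)$ with $\vc x\in\R^n$, and define the linear forms
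\[
x=\vc e^T\vc x,\qquad \xi=y-x,\qquad \eta=u-v .
\]

(a) The columns of $\widehat B$ that come from $B$ span the subspace $\xi=\eta=w=v=0$. Multiply the last column of $\widehat B$ by $\delta$. As $\delta\to0$, the values of $(\xi,\eta,w,v)$ on the last four columns then tend to the standard basis of $\R^4$. So $\widehat A$ is positive definite.

Let $N$ be copositive with $\trace(N\widehat A)=0$. Every column of $\widehat B$ is a zero of $N$. Let $W=\vc c\oplus I_4$, an $(n+4)\times5$ matrix, and let $K=W^TNW$. We index the copositive matrix $K$ by $x,y,u,v,w$. The last four columns of $\widehat B$ show that
\begin{equation}\label{eq:four}
(0,1,0,10\delta^2,\delta),\quad(3\delta^2,0,1,0,\delta),\quad(0,\delta,\delta,0,1),\quad(\delta^4,0,1,1,0)
\end{equation}
are zeros of $K$. Put $d_i=\sqrt{K_{ii}}$. Every pair $\{i,j\}\ne\{x,y\}$ lies in the support of one of these zeros, so $|K_{ij}|\le d_id_j$ for such pairs, by \eqref{eq:zero}.

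Since $\vc c$ is a positive multiple of $B(B^T\vc e)$, the vector $(\vc c;1,0,0,0)$ is a nonnegative combination of the columns of $\widehat B$ that come from $B$. All of these have $y>0$. By \eqref{eq:zero}, the vector $K(1,1,0,0,0)^T$ is nonnegative and its $y$ entry is zero. In particular,
\[
K_{xy}=-K_{yy},\qquad -K_{xu}\le K_{yu}\le d_yd_u,\qquad -K_{xv}\le K_{yv}\le d_yd_v .
\]
Apply the equality in \eqref{eq:zero} to the four zeros \eqref{eq:four}, in the entries $y,u,w,v$ respectively. This gives
\[
d_y\le10\delta^2d_v+\delta d_w,\quad d_u\le3\delta^2d_y+\delta d_w,\quad d_w\le\delta d_y+\delta d_u,\quad d_v\le\delta^4d_y+d_u .
\]
If $d$ is the largest of $d_y,d_u,d_w,d_v$, then $d=O(\delta d)$, so $d=0$. Thus all entries of $K$ other than $K_{xx}$ vanish, and the second zero in \eqref{eq:four} gives $K_{xx}=0$ as well. The positive vector $W\vc e$ is therefore a zero of $N$, so $N$ is positive semidefinite. As $\widehat A$ is positive definite, $N=0$. This proves (a).

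\medskip
(b) Let $r=\cpr A$, and let $\widehat A=CC^T$, where $C\ge0$ has $r+4$ columns, some of which may be zero. We show that, up to the order of the columns, $C=\widehat B$ for a minimal factor $B$ of $A$. Then $C$ has no zero column, and all of (b) follows.

For linear forms $f,g$, let $f_j$ be the value of $f$ on column $j$ of $C$, and let $[fg]=\sum_jf_jg_j$. These sums are determined by $\widehat A$, so they can be read from \eqref{eq:hat}:
\begin{gather}
[xu]=4\delta^2,\quad[xv]=[yu]=\delta^2,\quad[yv]=10\delta^2,\quad[xw]=3\delta^3,\quad[vw]=10\delta^3,\label{eq:a}\\
[\xi^2]=1+\delta^2+9\delta^4+\delta^6,\quad[\eta^2]=1+\delta^2+100\delta^4,\quad[w^2]=1+2\delta^2,\label{eq:b}\\
[\xi\eta]=-12\delta^2,\quad[\xi w]=2\delta-3\delta^3,\quad[\eta w]=2\delta-10\delta^3,\label{eq:c}\\
[v^2]=\delta^{-2}+100\delta^4,\quad[v\eta]=-100\delta^4.\label{eq:d}
\end{gather}
All terms of the sums in \eqref{eq:a} are nonnegative. By \eqref{eq:b}, $|\xi_j|,|\eta_j|\le2$ for all $j$.

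\medskip
\emph{Step 1: the large columns.} If $X$ consists of the first $n$ rows of $C$, then $(\delta X)(\delta X)^T=A+O(\delta^6)$. In particular $x_j=O(\delta^{-1})$. There is $\gamma>0$, depending only on $A$, such that for small $\delta$ at least $r$ columns have $x_j\ge\gamma/\delta$. Otherwise a sequence of such matrices $\delta X$, with $\delta\to0$, would converge to a nonnegative factor of $A$ with fewer than $r$ nonzero columns.

Fix a set $H$ of $r$ such columns. For $j\in H$ we also have $y_j\ge\gamma/(2\delta)$, and \eqref{eq:a} gives $u_j,v_j,w_j=O(\delta^3)$. By \eqref{eq:d}, some column $q$ has $v_q\ge\delta^{-1}/\sqrt{r+4}$. Then $q\notin H$, and \eqref{eq:a} gives $x_q,y_q,w_q=O(\delta^3)$. Hence the columns in $H\cup\{q\}$ contribute $O(\delta^3)$ to each sum in \eqref{eq:c}.

\medskip
\emph{Step 2: the other three columns.} Say that one of these three columns is of type I if $\xi_j>0>\eta_j$, and of type II if $\xi_j<0<\eta_j$. Type I implies $\xi_j\le y_j$ and $-\eta_j\le v_j$. Type II implies $-\xi_j\le x_j$ and $\eta_j\le u_j$. By \eqref{eq:a}, the sum of $-\xi_j\eta_j$ is at most $10\delta^2$ over type I and at most $4\delta^2$ over type II. A column of neither type has $-\xi_j\eta_j\le0$, and the sum over all three columns is $12\delta^2+O(\delta^3)$. Therefore
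\begin{equation}\label{eq:types}
\sum_{\text{type I}}(-\xi_j\eta_j)\ge8\delta^2-O(\delta^3),\qquad
\sum_{\text{type II}}(-\xi_j\eta_j)\ge2\delta^2-O(\delta^3).
\end{equation}
So we may call the three columns $s,p,t$, with $s$ of type I and $p$ of type II. Define nine numbers by
\begin{align*}
(\xi_s,\eta_s,w_s)&=(s_1,\,-\delta^2s_2,\,\delta s_3),\\
(\xi_p,\eta_p,w_p)&=(-\delta^2p_1,\,p_2,\,\delta p_3),\\
(\xi_t,\eta_t,w_t)&=(\delta t_1,\,\delta t_2,\,t_3).
\end{align*}
All of them are nonnegative, except possibly $t_1$ and $t_2$. The first four inequalities of \eqref{eq:m1} follow from the values of $[vw]$, $[xw]$, $[yv]$ and $[xu]$. By \eqref{eq:b}, \eqref{eq:c} and Step 1, the inequalities \eqref{eq:m2} and \eqref{eq:m3} hold with $\theta=O(\delta)$.

Suppose that $t_1\le0$. Then $s$ is the only column of type I, so $s_1s_2\ge8-O(\delta)$ by \eqref{eq:types}. Now \eqref{eq:id} gives $s_1s_3+t_1t_3\le5/4+O(\delta)$, contrary to \eqref{eq:m3}. Likewise, $t_2\le0$ would give $p_1p_2\ge2-O(\delta)$ and $p_2p_3+t_2t_3\le3/2+O(\delta)$. Hence $t_1,t_2>0$, and $\delta^2t_1t_2\le y_tu_t\le\delta^2$.

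Lemma \ref{lem:model} now applies. Let $\Delta$ be the largest absolute deviation of the nine numbers from the values $(1,10,1;3,1,1;1,1,1)$. We have shown that $\Delta=O(\delta)$.

\medskip
\emph{Step 3: $\Delta=0$.} We have
\begin{align*}
y_tu_t&\ge\delta^2t_1t_2,& x_pw_p&=\delta^3p_1p_3+y_pw_p,\\
y_sv_s&\ge\delta^2s_1s_2,& v_sw_s&=\delta^3s_2s_3+u_sw_s .
\end{align*}
Comparison with \eqref{eq:a} gives
\begin{align*}
\sum_{j\ne t}y_ju_j&=O(\delta^2\Delta),& y_pw_p+\sum_{j\ne p}x_jw_j&=O(\delta^3\Delta),\\
\sum_{j\ne s}y_jv_j&=O(\delta^2\Delta),& u_sw_s+\sum_{j\ne s}v_jw_j&=O(\delta^3\Delta).
\end{align*}
All terms here are nonnegative. The lower bounds of Step 1, together with $w_s,w_p,w_t\ge\delta/2$, yield
\begin{equation}\label{eq:small}
\begin{gathered}
u_j,v_j,w_j=O(\delta^3\Delta)\quad(j\in H),\qquad y_q,w_q=O(\delta^3\Delta),\\
x_s,\,y_p,\,x_t,\,u_s,\,v_p,\,v_t=O(\delta^2\Delta).
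\end{gathered}
\end{equation}
In particular, $v_s$ and $-\eta_s$ both equal $10\delta^2+O(\delta^2\Delta)$. Also $v_j=O(\delta^2\Delta)$ for $j\ne s,q$, and $x_jv_j=O(\delta^2\Delta)$ for $j\ne q$. The values of $[v^2]$, $[v\eta]$ and $[xv]$ therefore give
\begin{equation}\label{eq:q}
v_q^2=\delta^{-2}+O(\delta^4\Delta),\qquad v_q\eta_q=O(\delta^2\Delta),\qquad x_qv_q=\delta^2+O(\delta^2\Delta).
\end{equation}
Thus $\eta_q=O(\delta^3\Delta)$ and $\xi_q=-\delta^3+O(\delta^3\Delta)$.

We conclude that the columns in $H\cup\{q\}$ contribute only $O(\delta^3\Delta)$ to each sum in \eqref{eq:c}. Hence
\begin{align*}
s_1s_2+p_1p_2-t_1t_2&=12+O(\delta\Delta),\\
s_1s_3+t_1t_3&=2+\delta^2(p_1p_3-3)+O(\delta^2\Delta)=2+O(\delta^2\Delta),\\
p_2p_3+t_2t_3&=2+\delta^2(s_2s_3-10)+O(\delta^2\Delta)=2+O(\delta^2\Delta).
\end{align*}
From \eqref{eq:b} we get
\begin{align}
s_1^2+\sum_{j\in H}\xi_j^2&=1+\delta^2(1-t_1^2)+\delta^4(9-p_1^2)+(\delta^6-\xi_q^2)=1+O(\delta^2\Delta),\label{eq:norm}\\
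p_2^2&\le1+\delta^2(1-t_2^2)+\delta^4(100-s_2^2)=1+O(\delta^2\Delta),\notag\\
t_3^2&\le1+\delta^2(2-s_3^2-p_3^2)=1+O(\delta^2\Delta).\notag
\end{align}
So Lemma \ref{lem:model} applies again, now with $\theta=O(\delta\Delta)$. It gives $\Delta=O(\delta\Delta)$, and for small $\delta$ this means that $\Delta=0$.

\medskip
\emph{Step 4: the factor.} Put $\Delta=0$ in \eqref{eq:small}, \eqref{eq:q} and \eqref{eq:norm}. We find that $x,y,u,v,w$ take the same values on the columns $s,p,t,q$ as on the last four columns of \eqref{eq:hat}. We also find that $u_j=v_j=w_j=0$ and $y_j=\vc e^T\vc x_j$ for $j\in H$.

Since $x_s=x_t=0$, we have $\vc x_s=\vc x_t=\vc0$. The first $n$ entries of the last two columns of $\widehat A$ now give $\delta^{-1}\vc x_q=\delta^2\vc c$ and $\delta\vc x_p=3\delta^3\vc c$. So $s,p,t,q$ are exactly the last four columns of \eqref{eq:hat}. The upper left block of $\widehat A$ then shows that the $r$ vectors $\delta\vc x_j$, $j\in H$, are the columns of a factor $B$ of $A$, and $C=\widehat B$.
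\end{proof}

We can now answer \cite[Question 3.1]{S} in every order.

\begin{corollary}\label{cor:question}
For $n\ge2$ the following are equivalent.
\begin{enumerate}
\item[{\rm(a)}] $n\ge5$.
\item[{\rm(b)}] Some matrix in the interior of $\cp_n$ has a unique minimal CP factorization.
\item[{\rm(c)}] Some matrix in the interior of $\cp_n$ has finitely many minimal CP factorizations.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a)$\Rightarrow$(b), apply Theorem \ref{thm:main} to $I_{n-4}$. Clearly (b)$\Rightarrow$(c), and (c)$\Rightarrow$(a) follows from Observation \ref{ob:generic}.
\end{proof}

The case $A=[1]$ shows that Theorem \ref{thm:main} fails if the order is increased by only one, two or three.

\begin{example}
For $A=[1]$, the theorem says that for small $\delta>0$ the matrix
\[
\widehat B=\begin{bmatrix}
\delta^{-1}&0&3\delta^2&0&\delta^3\\
\delta^{-1}&1&0&\delta&0\\
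0&0&1&\delta&\delta^{-1}\\
0&10\delta^2&0&0&\delta^{-1}\\
0&\delta&\delta&1&0
\end{bmatrix}
\]
is the only minimal factor of a matrix in the interior of $\cp_5$. It has eleven zeros, the larger of the two numbers suggested by the experiments in \cite{PS}.

Uniqueness in the interior is also possible when the cp-rank is quadratic in the order. Let $F$ be the incidence matrix of $K_{a,a}$, $a\ge2$, with one edge subdivided. By Lemma \ref{lem:F} and Theorem \ref{thm:main}, $A=FF^T$ yields a matrix in the interior of $\cp_{2a+5}$ that has cp-rank $a^2+5$ and a unique minimal CP factorization.
\end{example}

\begin{corollary}\label{cor:transfer}
For every $A\in\cp_n$ and every $n'\ge n+2\lceil\sqrt n\,\rceil+9$, there is a matrix $A'$ in the interior of $\cp_{n'}$ with $\M(A')\cong\M(A)$.
\end{corollary}

\begin{proof}
If $A$ is singular, replace it by the matrix of Lemma \ref{lem:nonsing}. Add an identity direct summand to reach order $n'-4$, and apply Theorem \ref{thm:main}.
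\end{proof}

\section{The possible numbers of minimal CP factorizations}\label{sec:count}

Direct sums of matrices with two minimal CP factorizations give numbers that grow exponentially in $n$. In this section we show that the true rate of growth is that of Observation \ref{ob:upper}, and that no number is skipped in a range of that size.

\begin{theorem}\label{thm:count}
Let $n\ge5$. For every integer $k$ with $1\le k\le2^{(n/200)^3}$, some matrix in the interior of $\cp_n$ has exactly $k$ minimal CP factorizations. Consequently, the largest finite value of $|\M(A)|$ is $2^{\Theta(n^3)}$, both on $\cp_n$ and on its interior.
\end{theorem}

We have not tried to optimize the constant. The proof uses finite nonnegative measures on the Boolean cube, whose coordinates we call \emph{bits}. Their second moment matrices form the correlation cone \cite{DL}. It is standard that this cone becomes a face of a completely positive cone once the complementary bits are added; compare \cite{Burer}. The next lemma shows that one may also leave any chosen set of mixed moments unspecified.

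\begin{lemma}\label{lem:cube}
Let $\mu_0\ne0$ be a measure on $\{0,1\}^d$, and let $\PP$ be a set of pairs from $\{1,\dots,d\}$. Call a measure \emph{feasible} if it gives the same integrals as $\mu_0$ to $1$, to every $z_i$, and to $z_iz_j$ for every $\{i,j\}\in\PP$. Then there is a matrix in $\cp_{4d+2}$ whose minimal CP factorizations are in bijection with the feasible measures that have the fewest support points.
\end{lemma}

\begin{proof}
Let $D=2d+1$, and write a point of $\{0,1\}^D$ as $\vc y=(h,\vc p,\vc z)$ with $\vc p,\vc z\in\{0,1\}^d$. Define
\[
S=\{h=1,\ \vc p=\vc0\},\qquad S_{ij}=\{h=0,\ \vc p=\vc e_i+\vc e_j,\ \vc z\le\vc p\}\quad(i<j).
\]
We identify $S$ with $\{0,1\}^d$. Choose $T$ larger than the total mass of $\mu_0$. Let $\nu_0$ be $\mu_0$ on $S$, together with mass $T$ at each of the four points of $S_{ij}$ for every $\{i,j\}\notin\PP$. Put $\tilde{\vc y}=(\vc y;\vc e-\vc y)\in\R^{2D}$ and
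\[
A=\sum_{\vc y}\nu_0(\vc y)\,\tilde{\vc y}\tilde{\vc y}^T .
\]

A column $\vc b$ of a CP factorization of $A$ lies in the column space of $A$, so $b_i+b_{D+i}$ does not depend on $i$. Also $b_ib_{D+i}=0$, since $A_{i,D+i}=0$. Hence $\vc b$ is a multiple of some $\tilde{\vc y}$. The CP factorizations of $A$ therefore correspond to the measures $\nu$ that agree with $\nu_0$ on all polynomials of degree at most $2$. The number of columns is $|\supp\nu|$.

Let $\nu$ be such a measure. The polynomial $(2h+\sum_ip_i-2)^2$ has integral zero, so it vanishes on $\supp\nu$. Where it vanishes, each $z_i(1-h-p_i)$ is nonnegative, and these polynomials also have integral zero. So $\nu$ is supported on the union of $S$ and the sets $S_{ij}$.

On this union, $p_ip_j$, $z_ip_j$ and $p_iz_j$ vanish outside $S_{ij}$. Their integrals show that $\nu(S_{ij})=0$ if $\{i,j\}\in\PP$. If $\{i,j\}\notin\PP$, they show that for some $\tau_{ij}$ the mass is $T+\tau_{ij}$ at each of the two points of $S_{ij}$ with $z_i=z_j$, and $T-\tau_{ij}$ at each of the other two. The integrals of $h$, $hz_i$ and $z_iz_j$ then show that the restriction $\mu$ of $\nu$ to $S$ is feasible, and that
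\[
\tau_{ij}=\int z_iz_j\,d\mu_0-\int z_iz_j\,d\mu .
\]

Conversely, let $\mu$ be feasible, and define $\tau_{ij}$ and $\nu$ by these rules. Then $|\tau_{ij}|<T$, so $\nu$ is nonnegative. Among the square-free monomials of degree at most $2$, replacing $\mu_0$ by $\mu$ affects only the integrals of $z_iz_j$ with $\{i,j\}\notin\PP$, and changes them by $-\tau_{ij}$. The change on $S_{ij}$ affects only the integral of $z_iz_j$, and changes it by $\tau_{ij}$. So $\nu$ gives a CP factorization of $A$.

Thus $\nu\mapsto\mu$ is a bijection onto the feasible measures. Since $|\tau_{ij}|<T$, the difference $|\supp\nu|-|\supp\mu|$ is constant, and the lemma follows.
\end{proof}

Next we express a given $k$ as the number of solutions of a small system of equations.

\begin{lemma}\label{lem:system}
Let $m\ge2$, $L=2^{m^2}$ and $1\le k\le2^{m^3-m}$. There are positive integers $\omega_1,\dots,\omega_{2m}$ and integer valued functions
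\[
\rho_i(\sigma)=\rho_i(0)+\sum_{j=1}^{2m}\varepsilon_{ij}\omega_j\sigma_j,\qquad\varepsilon_{ij}\in\{0,1,-1\},\quad1\le i\le3m-1,
\]
of $\sigma\in\{0,1\}^{2m}$, all of whose values are less than $L$, such that the system
\begin{equation}\label{eq:system}
\alpha_i+\beta_i=\rho_i(\sigma)\quad(1\le i\le3m-1),\qquad\beta_i=0\quad(i>m)
\end{equation}
has exactly $k$ solutions with $\sigma\in\{0,1\}^{2m}$ and nonnegative integers $\alpha_i,\beta_i$.
\end{lemma}

\begin{proof}
Let $R=L/2$ and $k_1=k\le R^m$. For $i=1,\dots,m$ write $k_i=1+b_i+a_ik_{i+1}$ with $0\le b_i<R$, as follows. If $k_i\le R$, take $a_i=0$ and $k_{i+1}=1$. Otherwise take $a_i=R$ and $k_{i+1}=\lfloor(k_i-1)/R\rfloor$. By induction $1\le k_i\le R^{m+1-i}$. So $k_{m+1}=1$, and
\begin{equation}\label{eq:k}
k=1+\sum_{i=1}^ma_1\cdots a_{i-1}(b_i+a_i).
\end{equation}
Put $\omega_{2i-1}=\max(1,|b_i-1|)$ and $\omega_{2i}=\max(1,|a_i-b_i|)$. These numbers are at most $R$. Define
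\begin{align*}
\rho_i&=(b_i-1)\sigma_{2i-1}+(a_i-b_i)\sigma_{2i}&&(1\le i\le m),\\
\rho_{m+j}&=\omega_j\sigma_j+\omega_{j+1}(1-\sigma_{j+1})-1&&(1\le j<2m).
\end{align*}
These functions have the required form, and their values are less than $L$.

For a given $\sigma$, the equations with $i>m$ have one solution if $\sigma_1\ge\dots\ge\sigma_{2m}$, and none otherwise. For $i\le m$, the $i$-th equation has $1$, $b_i$ or $a_i$ solutions, according as $(\sigma_{2i-1},\sigma_{2i})$ is $(0,0)$, $(1,0)$ or $(1,1)$. Summing the products of these numbers over the $2m+1$ nonincreasing $\sigma$ gives \eqref{eq:k}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Let $m\ge2$ and $1\le k\le2^{m^3-m}$. We first construct a matrix in $\cp_{60m+14}$ with exactly $k$ minimal CP factorizations, by encoding the solutions of \eqref{eq:system} as measures.

\medskip
\emph{Slots.} Take three \emph{blocks}, each an $m\times m$ array of \emph{slots} with weights $1,2,4,\dots,2^{m^2-1}$. For $1\le j\le2m$ take also a \emph{couple} of slots $j^+,j^-$, both of weight $\omega_j$. The \emph{address} of a slot is the list of values at that slot of the indicator functions of
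\begin{itemize}
\item each block, each row of a block, and each column of a block;
\item each couple, and each slot of a couple.
\end{itemize}
It has $3(2m+1)+6m=12m+3$ bits. We add a bit $c$ and bits $f_1,\dots,f_{3m-1}$, for a total of $d=15m+3$. A \emph{table} assigns to each slot a point of $\{0,1\}^d$ that extends its address. We identify a table with the measure that puts the weight of each slot at its point.

\medskip
\emph{The table of a solution.} Given a solution of \eqref{eq:system}, let $c$ be $1$ on the first two blocks, $0$ on the third, $\sigma_j$ at $j^+$, and $1-\sigma_j$ at $j^-$. On the three blocks let $f_i$ be the binary digits of $\alpha_i$, $\beta_i$ and $L-1-\alpha_i-\beta_i$ respectively. At $j^+$ let $f_i=1$ exactly when $\varepsilon_{ij}=-1$, and at $j^-$ let $f_i=1$ exactly when $\varepsilon_{ij}=1$. Different solutions give different tables, and
\begin{equation}\label{eq:int}
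\int f_i=L-1+\sum_j|\varepsilon_{ij}|\omega_j,\qquad
\int cf_i=\alpha_i+\beta_i-\sum_j\varepsilon_{ij}\omega_j\sigma_j+\sum_{j:\,\varepsilon_{ij}=1}\omega_j .
\end{equation}
Let $\PP$ consist of the following pairs of bits:
\begin{enumerate}
\item[(i)] any two address bits;
\item[(ii)] $c$ and the indicator of a block or of a couple;
\item[(iii)] $f_i$ and the indicator of a slot $j^\pm$;
\item[(iv)] $f_i$ and $c$, and for $i>m$ also $f_i$ and the indicator of the second block.
\end{enumerate}
Let $\mu_0$ be the table of one solution. By the construction and \eqref{eq:int}, the tables of all $k$ solutions are feasible in the sense of Lemma \ref{lem:cube}.

\medskip
\emph{Feasible measures of smallest support.} The addresses are exactly the $0/1$ solutions of the following linear equations. The indicators of the blocks and couples add up to $1$. The indicator of a block equals the sum of its row indicators, and also the sum of its column indicators. The indicator of a couple equals the sum of the indicators of its two slots.

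By (i), a feasible measure integrates the squared difference of the two sides of each equation to zero. So every point in its support extends an address. Among the addresses, each one is singled out by a single bit or a product of two bits. Hence the points extending the address of a slot have total mass equal to the weight of that slot. It follows that the feasible measures with the fewest support points are the feasible tables.

Consider any feasible table. By (ii), $c$ is $1$ on the first two blocks, $0$ on the third, and $1$ at exactly one slot of each couple. This defines $\sigma$. By (iii), $f_i$ has the values prescribed above on the couples. Let $\alpha_i$ and $\beta_i$ be the numbers whose binary digits are the values of $f_i$ on the first two blocks. The integral of $f_i$ forces the third block to hold the digits of $L-1-\alpha_i-\beta_i$. Finally, (iv) and the second formula in \eqref{eq:int} give \eqref{eq:system}. So there are exactly $k$ feasible tables, and Lemma \ref{lem:cube} gives the required matrix of order $4d+2=60m+14$.

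\medskip
\emph{Conclusion.} For $m\ge2$ we have $60m+14+2\lceil\sqrt{60m+14}\,\rceil+9\le100m$. If $n\ge200$, take $m=\lfloor n/100\rfloor\ge n/150$. Then $m^3-m\ge\frac34m^3\ge(n/200)^3$, and Corollary \ref{cor:transfer} gives the first assertion. If $5\le n<200$, then $k=1$, and Corollary \ref{cor:question} applies. The second assertion follows from the first and Observation \ref{ob:upper}.
\end{proof}

\section{The space of minimal CP factorizations}\label{sec:top}

We end by describing the spaces $\M(A)$ when they are not required to be finite. A finite simplicial complex is identified here with its geometric realization.

\begin{theorem}\label{thm:top}
For a topological space $X$ the following are equivalent.
\begin{enumerate}
\item[{\rm(a)}] $X$ is homeomorphic to a nonempty finite simplicial complex.
\item[{\rm(b)}] $X\cong\M(A)$ for some completely positive $A$.
\item[{\rm(c)}] For every sufficiently large $n$, $X\cong\M(A)$ for some $A$ in the interior of $\cp_n$.
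\end{enumerate}
\end{theorem}

\begin{proof}
Statements (b) and (c) are equivalent by Corollary \ref{cor:transfer}.

(b)$\Rightarrow$(a): Send a minimal factor with columns $\vc b_1,\dots,\vc b_r$ to the coefficient vector of the polynomial $\prod_j(1+\vc b_j^T\vc x)$. This polynomial determines the columns up to order. So $\M(A)$ is homeomorphic to a compact semialgebraic set, and every such set has a finite triangulation \cite[Theorem 9.2.1]{BCR}.

(a)$\Rightarrow$(b): Number the nonempty faces of the complex $1,\dots,m$. Let $\Gamma$ be the set of ordered pairs of faces neither of which contains the other. Barycentric subdivision followed by radial projection shows that
\[
X\cong\Sigma=\{\vc a\in\R^m\mid\vc a\ge\vc0,\ \|\vc a\|=1,\ a_ia_j=0\text{ for }(i,j)\in\Gamma\}.
\]

Take disjoint cycles $C_1,\dots,C_m,D_1,\dots,D_m$ of length $2\ell$, and call the edges of each cycle positive and negative alternately. For every $(i,j)\in\Gamma$, glue a positive edge of $C_i$ to a positive edge of $D_j$. For every $i$, glue a positive edge of $C_i$ to a negative edge of $D_i$, and a negative edge of $C_i$ to a positive edge of $D_i$. We call these last two edges \emph{links}. With $\ell\ge3$ large enough, we can choose the glued edges so that on each cycle they are distinct and separated by at least two other edges.

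In the resulting graph, $C=\bigcup_iC_i$ and $D=\bigcup_iD_i$ are induced subgraphs, and each is a disjoint union of cycles. A triangle would have two edges in one of them, and hence all three. So the graph is triangle free. Let $E$ be its edge set and $F$ its incidence matrix.

Let $\vc u_i\in\R^E$ be $1$ on the positive edges of $C_i$, $-1$ on its negative edges, and zero elsewhere. Then $F\vc u_i=\vc0$. Define $\vc g_0\in\R^E$ as follows. On each $C_i$ it is $1$ on the negative edges and on the positive link, and $\ell-1$ on one unglued positive edge. On all other edges it is zero. Then $\vc g_0^T\vc u_i=0$. Put $\vc g(\vc a)=\vc g_0+\sum_ia_i\vc u_i$. This vector is nonnegative if and only if $\vc a\in[0,1]^m$. Define $\vc h_0$ and $\vc h(\vc b)$ in the same way from the cycles $D_i$. Then
\begin{equation}\label{eq:gh}
\begin{gathered}
\|\vc g(\vc a)\|^2=\|\vc g_0\|^2+2\ell\|\vc a\|^2,\qquad\|\vc h(\vc b)\|^2=\|\vc h_0\|^2+2\ell\|\vc b\|^2,\\
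\vc g(\vc a)^T\vc h(\vc b)=2m-2\vc a^T\vc b+\sum_{(i,j)\in\Gamma}a_ib_j .
\end{gathered}
\end{equation}
In the last formula, the two links of $C_i$ and $D_i$ contribute $(1+a_i)(1-b_i)+(1-a_i)(1+b_i)$.

For $\vc a\in\Sigma$, let $B(\vc a)$ be $F$ with the rows $\vc g(\vc a)^T$ and $\vc h(\vc a)^T$ appended. By \eqref{eq:gh}, $A=B(\vc a)B(\vc a)^T$ does not depend on $\vc a$. By Lemma \ref{lem:F}, $\cpr A=|E|$, and every minimal factor of $A$, with its columns in a uniquely determined order, is $F$ with two nonnegative rows $\vc g^T$ and $\vc h^T$ appended.

For such a factor $F\vc g=F\vc g_0$, and this vector vanishes at the vertices outside $C$. As $C$ is induced and $\vc g\ge\vc0$, the vector $\vc g$ vanishes on all edges outside $C$. So $\vc g-\vc g_0$ is supported on $C$ and has zero vertex sums. This means that $\vc g=\vc g(\vc a)$ for some $\vc a\in[0,1]^m$. Likewise $\vc h=\vc h(\vc b)$ with $\vc b\in[0,1]^m$. Comparing \eqref{eq:gh} with the entries of $A$ gives $\|\vc a\|=\|\vc b\|=1$, and then
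\[
\|\vc a-\vc b\|^2+\sum_{(i,j)\in\Gamma}a_ib_j=0 .
\]
Hence $\vc a=\vc b\in\Sigma$. Thus $\vc a\mapsto B(\vc a)$ is a continuous bijection from $\Sigma$ onto $\M(A)$.
\end{proof}

\end{document}
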